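# On the Optimal Bit Rate for Aggregating Gaussian Gradients under Data Heterogeneity and on One-Way Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized all-reduce loses accuracy when the workers' updates cancel and when partial sums pass through many hops. We determine how many bits these two effects cost. In our model, $M$ workers hold exchangeable Gaussian vectors with heterogeneity ratio $H\ge1$, and one worker must estimate their sum with relative mean squared error $D$. With $G=\min\{H,M\}$, the optimal number of bits per coordinate and sender on a star or a broadcast channel is, in high dimension,
$$\frac{1-D}{2}\log_2\Big(G\Big(\frac1D+\ln G\Big)\Big)$$
up to an additive $3.5$, for all $M$, $H$ and $D$. The lower bound holds in every dimension and allows unlimited interaction. If $H\ge M$, the same formula holds on every strongly connected network. On a one-way ring with any number of laps, the optimal rate for fixed $D$ is $\frac{1-D}{2}\log_2M+O(\log\log M)$, even without heterogeneity. We also give a quantized minibatch SGD method that, in high dimension, attains linear speedup with $\frac12\log_2M+O(1)$ bits per coordinate and no bound on heterogeneity.

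## I. Introduction

Distributed training spends much of its time adding vectors. At each synchronization, $M$ workers hold $d$-dimensional updates, and the next model depends on their sum. The sum may be formed at a parameter server, by Ring All-Reduce (RAR), or on a general graph. In each paradigm, traffic is reduced by quantizing the updates and by computing $K$ stochastic gradients between synchronizations.

Wu et al. [1] combine both techniques without a central server. Their RAR algorithm attains the rate $O(1/\sqrt{NKM})$ after $N$ synchronizations under two conditions. First, $K=O(\sigma^2/\kappa^2)$, where $\sigma^2$ measures sampling noise and $\kappa^2$ measures data heterogeneity. Second, $M$ is bounded in terms of the quantization level.

These conditions reflect two difficulties. With heterogeneous data, large summands cancel, but their quantization errors do not. On a ring, each hop must preserve one small summand inside a large partial sum. We ask whether better codes or more interaction can avoid these difficulties.

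For Gaussian updates we give a nearly exact answer. Let $H\approx1+K\kappa^2/\sigma^2$ and $G=\min\{H,M\}$. Let $R(D)$ be the optimal rate at relative error $D$, as defined in Section III, and put
$$\Psi_G(D)=\frac{1-D}{2}\log\Big(G\Big(\frac1D+\ln G\Big)\Big).$$
Throughout, $\log$ has base 2. The contributions are the following.

- **Heterogeneity.** Every interactive protocol, on any network, needs rate at least $\Psi_G(D)-3.5$. Rate $\Psi_G(D)+1.5$ suffices on a star, and on every strongly connected network if $H\ge M$. For fixed $M$, the gap between our bounds vanishes as $H\to\infty$ and $D\to0$.
- **Recursive compression.** On a one-way ring, $R(D)=\frac{1-D}2\log M+O(\log\log M)$, uniformly over $H\ge1$ and $D\ge1/\ln M$. To first order, it is therefore optimal to drop a fraction $D$ of the coordinates and send the rest at high precision.
- **Training.** For unbiased aggregation in the Gaussian model, restrictions of both types found in [1] are necessary at a fixed bit rate and variance. In high dimension, a minibatch method with $\frac12\log M+O(1)$ bits per coordinate needs neither.

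The new results are the lower bounds. The matching scheme is essentially that of [3], combined with coordinate dropping.

| Reference | Inputs | Protocols | Result |
|---|---|---|---|
| [3] | Correlated Gaussian | One message per encoder | Upper bound |
| [4] | Two correlated Gaussians | One message per encoder | One-bit gap for their difference |
| [5] | Independent Gaussian | Interactive, on trees | Tight as the absolute error tends to 0 |
| [6], [7] | Independent bits | Passes over a stream | $\Omega(\log M)$ at small constant error |
| **Theorems 1, 2** | Gaussian, any $H\ge1$ | Interactive broadcast | Constant gap for all $M$, $H$, $D$ |
| **Theorems 1, 3** | Gaussian, any $H\ge1$ | One-way ring | Exact leading term for fixed $D$ |

*Table I. Bounds on the bit cost of approximate summation.*

Section II reviews related work and Section III gives the model. Section IV proves the rate bounds, Section V applies them to training, and Section VI concludes. The lemmas are proved in the Appendix.

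## II. Related Work

**Gradient compression.** The error of QSGD [8] scales with the vector being quantized, and the optimal trade-off for a single vector is studied in [9]. Davies et al. [10] make the error depend on the distances between the inputs. We measure it against the sum, which can be much smaller than those distances. DIANA [11] reduces heterogeneity by storing reference vectors. Modular arithmetic has been used to compress updates in secure aggregation [12].

**Distributed source coding.** Körner and Marton [2] showed that linear codes can convey a sum without conveying its summands. Krithivasan and Pradhan [3] extended this to Gaussian sources by using lattices. Wagner [4] showed that their scheme is within one bit of optimal for the difference of two positively correlated sources; see also [13], [14]. With $n$ encoders, the scheme costs each of them $\frac12\log n$ bits more than describing the sum itself. To our knowledge, this excess was not known to be necessary.

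Our converse uses an auxiliary variable that makes the sources conditionally independent, as in [4], [15]. We apply this device to subsets of every size and combine the resulting constraints through the identity of Guo, Shamai and Verdú [16].

**Multi-hop aggregation.** Su and El Gamal [17] formulated lossy averaging on networks, and recent systems such as DynamiQ [18] recompress partial sums. Yang, Grover and Kar [5] proved that distortion accumulates on trees. Their explicit bound becomes vacuous for large $M$ at constant relative error.

The closest predecessors of our ring theorem are the lower bounds for the coin problem [6], [7]. We take from them the decomposition of a message into information about earlier inputs, and the conditioning on one link of the ring. A martingale argument then yields the exact leading constant for every fixed distortion and every dimension.

## III. Preliminary

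**Problem Setting.** There are $M\ge2$ workers. Worker $0$ is the *collector*, and the other $n=M-1$ are *senders*. Worker $m$ holds $X_m\in\mathbb R^d$, and $S=\sum_mX_m$. The $d$ coordinates are independent. Across the workers, each coordinate is a centered Gaussian vector with covariance
$$\Sigma_H=I+(H-1)\Big(I-\frac{\mathbf 1\mathbf 1^T}{M}\Big),\qquad H\ge1 .$$
Thus each input is independent unit noise plus a heterogeneity term, and the heterogeneity terms sum to zero. In particular, $\mathbb E\|S\|^2=Md$.

This is the Gaussian model for averages of $K$ stochastic gradients at a stationary point. If the noise has second moment $\sigma^2/K$ and the heterogeneity has second moment $\kappa^2$, rescaling gives
$$H=1+\frac{M}{M-1}\cdot\frac{K\kappa^2}{\sigma^2}.$$

**Communication Model.** All workers share a random seed that is independent of the inputs.

In a *broadcast protocol*, the seed and the bits sent so far determine who sends the next bit, or that the protocol stops. That bit may also depend on its sender's input.

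In a *network protocol*, the directed links are visited repeatedly in a fixed order. At each visit, a link carries a word from a prefix-free code, which may consist of the empty word alone. The code is determined by the seed and the earlier words between the link's endpoints. The word depends on the seed, the sender's input and what the sender has received. Every network protocol is a broadcast protocol. The number of rounds is unrestricted in both models.

The collector outputs $\hat S$. A protocol has *distortion* $D\in(0,1)$ if $\mathbb E\|\hat S-S\|^2\le DMd$. It has *rate* $b$ if the expected total number of bits is $bnd$. For a given network, $R(D)$ is the infimum of those $b$ for which, for every $\epsilon>0$, some protocol in some dimension has rate at most $b+\epsilon$ and distortion $D+\epsilon$.

**Quantization Method.** We use two standard facts about lattices [19]. First, for each $q>0$ there are lattices in $\mathbb R^d$ whose Voronoi cell has second moment $q$ per coordinate and volume satisfying
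$$\tfrac2d\log\mathrm{Vol}\to\log(2\pi eq)\qquad(d\to\infty).$$
Second, let the dither $u$ be uniform on the cell, and let $\lambda$ be the lattice point nearest to $x+u$. Then the error $\lambda-u-x$ is uniform on the cell for every $x$.

**Definition and Notation.**

- $\rho=1-D$, and $\tilde b=b\ln2$ is the rate in nats.
- $\Pi$ denotes the transcript together with the seed.
- $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$.
- Mutual information is measured in nats.

For $X\sim\mathcal N(0,I_d)$, the maximum-entropy property of Gaussians gives
$$2I(X;Y)\ \ge\ d\ln\frac{d}{\operatorname{mmse}(X\mid Y)}\ \ge\ \mathbb E\big\|\mathbb E[X\mid Y]\big\|^2. \tag{1}$$
For any square-integrable $X$ and an independent standard Gaussian $\Gamma$, the identity of [16] states that
$$2I(X;\sqrt\gamma X+\Gamma)=\int_0^\gamma\operatorname{mmse}(X\mid\sqrt tX+\Gamma)\,dt. \tag{2}$$

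## IV. The Optimal Rate of Quantized Aggregation

### A. Aggregation on an Arbitrary Network

#### 1) Model Design

Each sender quantizes once, and all senders use the same lattice.

- **(Round):** Sender $m$ finds the lattice point $\lambda_m$ nearest to $X_m+u_m$. The independent dithers $u_m$ come from the seed.
- **(Aggregate):** The workers add linear hashes of these points along a spanning tree.
- **(Decode):** The collector recovers $\sum_m\lambda_m$, forms $Y=X_0+\sum_{m=1}^n(\lambda_m-u_m)$, and outputs $\rho Y$.

#### 2) Theoretical Analysis

The cost of the second step does not depend on the size of the summands. The following lemma is a variable-length form of the idea in [2]. Related hashes are used in [20].

**Lemma 1.** *Let the workers hold vectors $z_m\in\mathbb Z^k$ with sum $Z$. Let the collector hold a probability mass function $P$ with $P(Z)>0$. Fix an integer $r\ge2$ and $\eta\in(0,1)$. On every strongly connected network, some protocol outputs $Z$ with probability at least $1-\eta$ and always uses at most*
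$$n\,(r+\log M+3)\Big(1+\frac1{r-1}\log\frac{2M}{\eta P(Z)}\Big)$$
*bits.*

**Theorem 1.** *On every strongly connected network and for every $H\ge1$,*
$$R(D)\le\tfrac12\log\frac nD\qquad\text{and}\qquad R(D)\le\Psi_M(D)+\rho\log e .$$
*On the star centered at the collector, and hence for broadcast, $R(D)\le\Psi_G(D)+\rho\log e$.*

*Proof.* Choose $q$ so that $nq=MD/\rho$. Then $Y$ equals $S$ plus $n$ independent rounding errors, which are independent of the inputs. Hence
$$\mathbb E\|\rho Y-S\|^2=(D^2M+\rho^2nq)d=DMd .$$

The collector knows the coset of $Y$ modulo the lattice, and this coset is uniformly distributed. Given the coset, a point $y$ in it has probability $\mathrm{Vol}\cdot f_Y(y)$, where $f_Y$ is the density of $Y$. This defines a mass function $P$ for $Z=\sum_m\lambda_m$. The maximum-entropy bound for $Y$ gives
$$\mathbb E\log\frac1{P(Z)}\le\frac d2\log\frac{M+nq}{q}+o(d)=\frac d2\log\frac nD+o(d).$$

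Identify the lattice with $\mathbb Z^d$ and apply Lemma 1 with $r=\lceil\sqrt d\rceil+1$ and $\eta=1/d$. Project the output onto the ball of radius $2\sqrt{Md}$. The projection and the decoding failures add only $o(d)$ to the squared error. This proves the first bound.

On a star, each sender can instead entropy-code $\lambda_m$ given $u_m$. The same calculation gives rate at most $\frac12\log(1+H/q)\le\frac12\log(H/D)$, because $q\ge D/\rho$.

It remains to improve a bound of the form $R(D)\le\frac12\log(G/D)$. For a general network, read $M$ in place of $G$. Put $D_0=1/(1+\ln G)$.

If $D\le D_0$, then $D\ln G\le\rho$ and $D\ln(1/D)\le\rho$. Therefore $\ln(G/D)\le\rho\ln(G/D)+2\rho$.

If $D>D_0$, run the scheme with distortion $D_0$ on a fraction $\rho/(1-D_0)$ of the coordinates, and output zero on the rest. The distortion is $D$, and twice the rate in nats is at most
$$\rho\Big(1+\frac1{\ln G}\Big)\ln\big(G(1+\ln G)\big)\le\rho\ln\big(G(1+\ln G)\big)+2\rho .$$
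In both cases $R(D)\le\Psi_G(D)+\rho\log e$. ∎

### B. Lower Bound under Data Heterogeneity

We first allow an arbitrary positive definite covariance $\Sigma$ across the workers, and the collector need not have an input. Let $b_m$ be the expected number of bits per coordinate sent by sender $m$. Let $c_m=1/(\Sigma^{-1})_{mm}$ be the variance of a coordinate of $X_m$ given all other inputs $X_{-m}$.

For $0<v\le c_m$, consider an observer who sees
$$O_{m,v}=\Big(X_{-m},\ \sqrt{1/v-1/c_m}\;X_m+\Gamma\Big),$$
where $\Gamma$ is an independent standard Gaussian. Given $O_{m,v}$, the vector $X_m$ is Gaussian with covariance $vI$. Define
$$\mu_m(v)=\tfrac1d\operatorname{mmse}(X_m\mid O_{m,v},\Pi),\qquad\mu_m(0)=0 .$$
This function is nondecreasing, and $\mu_m(v)\le v$.

The next lemma shows that a sender pays for every scale $v$ at which the transcript helps this observer. It also shows that an accurate sum forces the transcript to help.

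**Lemma 2.** *Every broadcast protocol satisfies the following.*

*(a) For each sender $m$ and $0<u\le c_m$,*
$$2b_m\ln2\ \ge\ \ln\frac u{\mu_m(u)}+\int_u^{c_m}\Big(1-\frac{\mu_m(v)}v\Big)\frac{dv}v .$$

*(b) Give each sender a number $v_m\ge0$, and give the collector $0$. If $\operatorname{diag}(v)\preceq\Sigma$, then*
$$\sum_m\mu_m(v_m)\le\tfrac1d\,\mathbb E\|\hat S-S\|^2 .$$

**Theorem 2.** *Let $\Sigma=\Sigma_H$. In every dimension, every broadcast protocol with distortion $D$ has a rate satisfying*
$$b\ge\frac\rho2\log\frac{\rho G}{2e}, \tag{3}$$
$$b\ge\Psi_G(D)-3.5, \tag{4}$$
$$b\ge\frac12\log\frac nD-\frac12\log\Big(1+\frac nH\Big)-\frac D2\log(en). \tag{5}$$

*Proof.* We have $\Sigma_H^{-1}=I/H+\beta\mathbf 1\mathbf 1^T$, where $\beta=(1-1/H)/M$. So every $c_m$ equals
$$c=\frac{HM}{H+n}\ge\max\{1,G/2\}.$$
Let $\mu$ be the average of the $\mu_m$ over the senders, and put $g(v)=\mu(v)/v\in[0,1]$. Lemma 2(a) and Jensen's inequality give
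$$2\tilde b\ge\ln\frac1{g(u)}+\int_u^c\big(1-g(v)\big)\frac{dv}v\qquad(0<u\le c). \tag{6}$$
The first term and the integrand are nonnegative.

For $V=\operatorname{diag}(v)$, the condition $V\preceq\Sigma_H$ is equivalent to $\|V^{1/2}\Sigma_H^{-1}V^{1/2}\|\le1$. It therefore holds whenever
$$\frac{\max_mv_m}{H}+\beta\sum_mv_m\le1. \tag{7}$$

*A constraint linking two scales.* Let $1<v\le G/2$ and $0\le s\le\frac12$, and put
$$k=\Big\lfloor\frac Mv\Big(1-s-\frac vH\Big)\Big\rfloor\in\{0,\dots,n\}.$$
Assign $v$ to $k$ senders and $s$ to the others. This satisfies (7). Averaging Lemma 2(b) over the choice of the $k$ senders gives
$$k\mu(v)+(n-k)\mu(s)\le DM .$$
Here $kv/M\ge1-s-2v/G$ and $(n-k)/M\ge1-2/v$. Since $0\le g\le1$, we obtain
$$(1-s)g(v)+s\,g(s)\le D+\frac{2v}G+\frac{2s}v, \tag{8}$$
where $s\,g(s)$ is read as $0$ at $s=0$.

*Proof of (3).* We may assume $\rho G>2$. Taking $s=0$ in (8) gives $1-g(v)\ge\rho-2v/G$. Integrating over $1<v\le\rho G/2$ in (6) yields $2\tilde b\ge\rho\ln(\rho G/2)-\rho$.

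*Proof of (4).* Since $I\preceq\Sigma_H$, we may assign $1$ to every sender. This gives $g(1)\le DM/n\le2D$. Use (6) with $u=1$ and, if $G>2$, integrate $\rho-2v/G$ up to $G/2$. In all cases,
$$2\tilde b\ge\ln\frac1{2D}+\rho\ln\frac G2-1\ge\rho\ln\frac GD-2.4. \tag{9}$$

Put $A=\ln(G/2)$, and suppose first that $A\ge2$. Let $\bar g$ be the average of $g$ on $(1,G/2]$ under the measure $dv/(Av)$. Averaging (8) gives
$$(1-s)\bar g+s\,g(s)\le D':=D+2/A\qquad(0\le s\le\tfrac12).$$
Thus $\xi:=D'-\bar g$ is nonnegative, and $g(s)\le\bar g+\xi/s$. Keeping the intervals $[1/A,1/2]$ and $(1,G/2]$ in (6), we get
$$
\begin{aligned}
2\tilde b&\ge A(1-\bar g)+(1-\bar g)\ln\frac A2-\xi A\\
&\ge(1-D')\Big(A+\ln\frac A2\Big)\\
&\ge\rho\ln\frac{GA}4-2-\frac1e .
\end{aligned}
$$
Since $\ln G\le1.35A$, this is at least $\rho\ln(G\ln G)-4.1$. Together with (9), it shows that
$$2\tilde b\ge\rho\ln\big(G\max\{1/D,\ln G\}\big)-4.1 .$$
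If $A<2$, then $\ln G<e$, and the same inequality follows from (9) alone. Replacing the maximum by a sum costs at most $\ln2$. As $(4.1+\ln2)/(2\ln2)<3.5$, we obtain (4).

*Proof of (5).* For $1\le k\le n$, put $u_k=1/(1/H+\beta k)$, so that $u_1=c$. Assigning $u_k$ to $k$ senders and $0$ to the others satisfies (7). Hence $\mu(u_k)\le DM/k$. By monotonicity, for $k<n$,
$$\int_{u_{k+1}}^{u_k}\frac{\mu(v)}{v^2}\,dv\le\frac{DM\beta}k\le\frac Dk .$$
Now (6) with $u=u_n$ gives
$$2\tilde b\ge\ln\frac{cn}{DM}-D\sum_{k=1}^{n-1}\frac1k ,$$
which implies (5). ∎

Combining the two theorems gives the main result.

**Corollary 2.1.** *On a star centered at the collector, for broadcast, and on every strongly connected network if $H\ge M$,*
$$\Psi_G(D)-3.5\le R(D)\le\Psi_G(D)+1.5 .$$
*For fixed $M$, every strongly connected network satisfies $R(D)=\frac12\log(n/D)+o(1)$ as $H\to\infty$ and $D\to0$.*

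Lemma 2 also bounds the individual rates for arbitrary Gaussian sources.

**Corollary 2.2.** *Let $\Sigma$ have least eigenvalue $\lambda>0$. Every broadcast protocol with $\mathbb E\|\hat S-S\|^2\le\varepsilon d$ satisfies*
$$\sum_{\text{senders }m}c_m4^{-b_m}\le\varepsilon\,e^{\varepsilon/\lambda}.$$

*Proof.* Assigning $c_m$ to sender $m$ alone in Lemma 2(b) gives $\mu_m(v)\le\varepsilon$ for all $v\le c_m$. Lemma 2(a) with $u=\lambda$ then gives $c_m4^{-b_m}\le\mu_m(\lambda)e^{\varepsilon/\lambda}$. Assigning $\lambda$ to all senders gives $\sum_m\mu_m(\lambda)\le\varepsilon$. ∎

**Comparison with the two-encoder problem.** Suppose a separate decoder estimates the difference of two unit-variance sources with correlation $t\in(0,1)$, at relative error $D$. The scheme of [3] achieves all rates with $4^{-b_1}+4^{-b_2}\le D$. Corollary 2.2 requires
$$4^{-b_1}+4^{-b_2}\le D\cdot\frac{2e^{2D}}{1+t}.$$
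The scheme was known to be within one bit of optimal [4]. We see that its loss tends to zero as $t\to1$ and $D\to0$, even against interactive protocols.

### C. Ring All-Reduce Paradigm

Let $M\ge3$, and let each worker send only to its successor. The protocol may split vectors into segments and circle the ring any number of times. For an arc $I$ of consecutive workers, put $S_I=\sum_{j\in I}X_j$. Let $\partial I$ consist of the seed and the words on the links entering and leaving $I$.

**Lemma 3.** *Let $H=1$.*

*(a) Partition the ring into at least two arcs. Given all their boundaries, the inputs of different arcs are independent. The conditional law of the inputs in an arc $I$ depends only on $\partial I$.*

*(b) If a family of arcs partitions the senders and the distortion is $D$, then $\sum_I\operatorname{mmse}(S_I\mid\partial I)\le DMd$.*

**Theorem 3.** *There is a universal constant $c_0>0$ such that, for all $M\ge3$, $H\ge1$ and $d\ge1$, every protocol on the one-way ring with distortion $D$ satisfies*
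$$b\ge\frac\rho2\log\frac{c_0\,\rho M}{\ln^3M}.$$

*Proof.* It suffices to treat $H=1$. Indeed, workers with independent inputs can add zero-sum Gaussian vectors drawn from the seed. This produces covariance $\Sigma_H$ and leaves the sum unchanged.

We take $c_0=e^{-18}$. We may assume
$$\rho M\ge e^{18}\ln^3M,\qquad\tilde b\le\tfrac\rho2\ln M,$$
since otherwise there is nothing to prove. All information quantities below are conditional on the seed.

*Step 1: cutting the ring.* Relabel the workers $1,\dots,M$ so that the link from $M$ to $1$ has the least expected traffic. Let $\Pi_j$ be the sequence of words sent by worker $j$, and put $W=\Pi_0=\Pi_M$. The entropy of $W$ is at most $d\tilde b$.

Let $\mathcal F_j$ be generated by the seed, $W$ and $X_1,\dots,X_j$. Because the ring is one-way, $\Pi_0,\dots,\Pi_j$ are $\mathcal F_j$-measurable. Put $y_j=\mathbb E[X_j\mid\mathcal F_{j-1}]$. The chain rule and (1) give
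$$\sum_jI(X_j;\mathcal F_{j-1})\le d\tilde b,\qquad\sum_j\mathbb E\|y_j\|^2\le2d\tilde b. \tag{10}$$

Let $B=\lfloor M/\ln^3M\rfloor$. Partition the senders into at most $3M/B$ intervals of $\{1,\dots,M\}$, called blocks, each of length at most $B$. For a block $I$, put $f_I=\mathbb E[S_I\mid\partial I]$, and write
$$\Theta=\sum_I\mathbb E\|f_I\|^2=\theta Md .$$
Lemma 3(b) gives $\rho-1/M\le\theta\le1$. Our assumptions then imply
$$\theta\ge\frac\rho2,\qquad\theta\ge\rho-\frac\rho{\ln M},\qquad2Bd\tilde b\le\frac{2\Theta}{\ln^2M}. \tag{11}$$

*Step 2: a martingale in each block.* For $I=\{a+1,\dots,a'\}$ and $a\le j\le a'$, let $f_{I,j}=\mathbb E[f_I\mid\mathcal F_j]$.

Apart from the seed, $f_I$ is a function of $\Pi_a$, $\Pi_j$ and $X_{j+1},\dots,X_{a'}$. By Lemma 3(a), the inputs after $j$ are independent of those up to $j$, given $(W,\Pi_j)$. Hence
$$f_{I,j}\text{ is a function of the seed and }(W,\Pi_a,\Pi_j). \tag{12}$$

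For $j\in I$, put $\Delta_j=f_{I,j}-f_{I,j-1}$ and $\alpha_j=\mathbb E\langle X_j,\Delta_j\rangle$. Martingale increments are orthogonal, so $\sum_j\mathbb E\|\Delta_j\|^2\le\Theta$. Also $\alpha_j=\mathbb E\langle X_j-y_j,f_I\rangle$. By Cauchy–Schwarz, (10) and (11),
$$
\begin{aligned}
\sum_j\alpha_j&=\Theta-\sum_I\mathbb E\Big\langle\sum_{j\in I}y_j,f_I\Big\rangle\\
&\ge\Theta-\sqrt{2Bd\tilde b\,\Theta}\ \ge\ \Theta\Big(1-\frac{\sqrt2}{\ln M}\Big).
\end{aligned}
$$

Let $J_\ell$ be the set of senders $j$ such that $j+\ell-1$ lies in the same block as $j$. It omits at most $3\ell M/B$ senders. Since $\alpha_j^2\le d\,\mathbb E\|\Delta_j\|^2$, another use of Cauchy–Schwarz gives
$$\sum_{j\in J_\ell}\alpha_j\ge\Theta\Big(1-\frac{\sqrt2}{\ln M}-\sqrt{\frac{3\ell}{\theta B}}\Big). \tag{13}$$

*Step 3: information carried over each distance.* Define
$$T_\ell=\sum_{j\in J_\ell}I(X_j;\Pi_{j+\ell-1}\mid\mathcal F_{j-1}).$$
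The entropy of $\Pi_i$ is at least $\sum_{j\le i}I(X_j;\Pi_i\mid\mathcal F_{j-1})$. Summing over the links gives
$$Md\tilde b\ge\sum_\ell T_\ell. \tag{14}$$

For $j\in J_\ell$ in block $I$, let $\phi_j=f_{I,j+\ell-1}-f_{I,j-1}$. By (12), this vector is determined by $\mathcal F_{j-1}$ and $\Pi_{j+\ell-1}$. Moreover, $\mathbb E\langle X_j,\phi_j\rangle=\alpha_j$ and $\sum_j\mathbb E\|\phi_j\|^2\le\ell\Theta$.

Apply (1) and the inequality $\|x\|^2\ge2\langle x,y\rangle-\|y\|^2$, with $x=\mathbb E[X_j\mid\mathcal F_{j-1},\Pi_{j+\ell-1}]$ and $y=\phi_j/\ell$. We obtain
$$2I(X_j;\mathcal F_{j-1},\Pi_{j+\ell-1})\ge\frac{2\alpha_j}\ell-\frac{\mathbb E\|\phi_j\|^2}{\ell^2}.$$
Summing over $J_\ell$ and using (10) and (13) yields
$$2T_\ell\ge\frac\Theta\ell\Big(1-\frac{2\sqrt2}{\ln M}-2\sqrt{\frac{3\ell}{\theta B}}\Big)-2d\tilde b .$$

Now sum over $1\le\ell\le\theta B$. On this range, $\ln(\theta B)\le\sum1/\ell\le2\ln M$ and $\sum\ell^{-1/2}\le2\sqrt{\theta B}$. By (11), the terms $2d\tilde b$ total at most $2\Theta$. Thus (14) gives
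$$2\tilde b\ge\theta\big(\ln(\theta B)-4\sqrt2-4\sqrt3-2\big)\ge\theta Q,\qquad Q:=\ln\frac{\rho M}{\ln^3M}-17,$$
where we used $\theta B\ge\rho M/(4\ln^3M)$. Since $0\le Q\le\ln M$, (11) gives $\theta Q\ge\rho(Q-1)$. ∎

Together with Theorem 1, this determines the leading term.

**Corollary 3.1.** *On the one-way ring, uniformly over $H\ge1$ and $1/\ln M\le D<1$,*
$$R(D)=\frac{1-D}2\log M+O(\log\log M).$$

## V. Consequences for Distributed Training

### A. Limits of a Fixed Bit Rate

Suppose an aggregation protocol for the Gaussian model is unbiased, meaning that $\mathbb E[\hat S\mid X]=S$. Suppose also that $\mathbb E\|\hat S-S\|^2\le\omega Md$, so that it multiplies the gradient variance by at most $1+\omega$. Then $\hat S/(1+\omega)$ has distortion $\omega/(1+\omega)$, and the lower bounds apply with $\rho=1/(1+\omega)$.

**Effect of $K$.** Inequality (3) gives
$$\min\Big\{1+\frac{K\kappa^2}{\sigma^2},\,M\Big\}\le2e(1+\omega)\,4^{(1+\omega)b}.$$
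For fixed $b$ and $\omega$ and large $M$, the restriction $K=O(\sigma^2/\kappa^2)$ is therefore necessary on every network.

**Effect of $M$.** On a one-way ring with fixed $b$, Theorem 3 gives
$$1+\omega\ge(1-o(1))\frac{\log M}{2b}.$$
Averaging over $M$ workers then reduces the variance by a factor of at most $(1+o(1))\,2bM/\log M$, even when $\kappa=0$.

**Scope.** Suppose the inputs of a round consist of a term determined by the past plus a fresh vector with covariance $\Sigma_H$. The past can be included in the seed, so the bounds still apply to that round. Memory, as in [11], can thus remove only the predictable part of the heterogeneity.

Error feedback relaxes the accuracy required in each round, so our bounds give no per-round cost for such methods. They do bound the total traffic of every training algorithm on the losses $F_m(x)=\frac12\|x-X_m\|^2$. The optimality gap is then $\frac12\|x-S/M\|^2$. An algorithm that starts from $0$ and reduces the expected gap to a fraction $D$ of its initial value is a protocol with distortion $D$.

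### B. Linear Speedup without a Heterogeneity Bound

#### 1) Model Design

We minimize $F=\frac1M\sum_mF_m$. Fix $k\le d$, and put $p=k/d$ and $\delta=2\sigma/\sqrt{Kd}$. *Rounding* below means independent unbiased rounding of each entry to a neighboring integer. In round $t$, all workers start from $x_t$.

- **(Compute):** Worker $m$ averages $K$ stochastic gradients, all taken at $x_t$, to obtain $g_m$.
- **(Round):** The seed selects $k$ coordinates uniformly. Worker $m$ rounds those entries of $g_m/\delta$ to obtain $z_m$.
- **(Aggregate):** The collector obtains $Z=\sum_mz_m$ by Lemma 1, with $P(z)\propto e^{-\|z\|_1/\sqrt M}$, $r=\lceil\sqrt k\rceil+1$ and failure probability $\eta/N$.
- **(Gather):** The collector rounds $Z/\sqrt M$ to $Z'$ and sends it down a spanning tree in signed unary code.
- **(Update):** Each worker sets $x_{t+1}=x_t-\gamma\hat g$. Here $\hat g=\delta Z'/(p\sqrt M)$ on the selected coordinates and $\hat g=0$ elsewhere.

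#### 2) Theoretical Analysis

**Assumption 1.** The function $F$ is $L$-smooth, and $F(x_1)-\inf F\le\Delta$. Given the current point, the stochastic gradients are independent and unbiased for the respective $\nabla F_m$. Their variance is at most $\sigma^2$, where $\sigma>0$.

**Theorem 4.** *Under Assumption 1, on a strongly connected network, let $\eta\in(0,1)$ and*
$$N\ge\frac{L\Delta KM}{p\sigma^2},\qquad k\ge\log^4M+\log\frac N\eta,\qquad\gamma=\sqrt{\frac{p\Delta KM}{LN\sigma^2}} .$$
*With probability at least $1-\eta$, the algorithm agrees with the run in which every sum is decoded correctly. That run satisfies*
$$\frac1N\sum_{t=1}^N\mathbb E\|\nabla F(x_t)\|^2\le5\sqrt{\frac{L\Delta\sigma^2}{pNKM}} .$$
*Its expected rate per round, averaged over the rounds and including the gather step, is at most $\frac p2\log M+O(p)$.*

*Proof.* The first claim is a union bound. In the error-free run, condition on $x_t$ and put $a_t=KM\|\nabla F(x_t)\|^2/\sigma^2$. Each rounding has variance at most $1/4$, so
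$$\mathbb E\|Z\|^2\le\frac{kM}4(a_t+2),\qquad\mathbb E\|Z'\|^2\le\frac k4(a_t+3).$$
Hence $\mathbb E\hat g=\nabla F(x_t)$ and
$$\mathbb E\|\hat g\|^2\le\frac1p\Big(\|\nabla F(x_t)\|^2+\frac{3\sigma^2}{KM}\Big).$$
The condition on $N$ gives $\gamma\le p/L$. Smoothness and summation over the rounds yield
$$\frac1N\sum_t\mathbb E\|\nabla F(x_t)\|^2\le\frac{2\Delta}{\gamma N}+\frac{3L\gamma\sigma^2}{pKM},$$
which is the stated bound.

By the condition on $N$, the average of $\mathbb Ea_t$ is at most $5$. Averaged over the rounds, we therefore have $\mathbb E\|Z\|_1=O(k\sqrt M)$ and $\mathbb E\|Z'\|_1=O(k)$. The gather step thus costs $O(k)$ bits per link.

Since $\sum_{z\in\mathbb Z}e^{-|z|/\sqrt M}\le3\sqrt M$, the average of $\mathbb E\log(1/P(Z))$ is at most $\frac k2\log M+O(k)$. The condition on $k$ gives $(r+\log M+3)/(r-1)\le1+5/\log M$ and $\log(2MN/\eta)=O(k)$. Lemma 1 therefore costs at most $\frac k2\log M+O(k)$ bits per sender. Dividing by $d$ completes the proof. ∎

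**Linear Speedup.** With $p=1$, the rate is $O(1/\sqrt{NKM})$ at $\frac12\log M+O(1)$ bits per coordinate, and $\kappa$ does not appear. With $p$ of order $1/\log M$, a constant bit rate gives a speedup of order $M/\log M$. This matches the order of the variance limit in Section V-A.

## VI. Conclusion

For exchangeable Gaussian updates, we determined the bit cost of heterogeneity up to an additive constant and the cost of a one-way ring to first order. Strong heterogeneity and a long ring each cost about $\frac{1-D}2\log M$ bits per coordinate. A single scheme handles both at that rate, so the two costs do not add.

Two limitations remain. Our ring argument uses one-way links, and it does not give the leading constant for a two-way ring with independent inputs. Also, the decoder in Lemma 1 uses exhaustive search, so the upper bounds concern communication only.

## Appendix

### A. Proof of Lemma 1

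Draw $a$ uniformly from $[0,1)^k$ using the seed, and let $h(z)=\langle a,z\rangle\bmod1$. This map is additive, and $h(z)$ is uniform for every integer vector $z\ne0$.

Fix one spanning tree directed toward the collector and one directed away from it. In stage $t=1,2,\dots$, worker $m$ takes the $t$-th digit of $h(z_m)$ in base $2^r$. These digits are added along the first tree, using $r+\lceil\log M\rceil$ bits per link. After stage $t$, the collector knows an arc of $\mathbb R/\mathbb Z$, of length at most $M2^{-tr}$, that contains $h(Z)$.

The collector searches the set
$$C_t=\big\{z:\ P(z)\ge(2M/\eta)\,2^{-t(r-1)}\big\}$$
for a vector whose hash lies in this arc. If it finds one, it outputs that vector and stops. The decision to stop or continue is sent over each link of both trees. A stage thus costs at most $n(r+\log M+3)$ bits. The protocol stops no later than the first stage with $Z\in C_t$, which gives the bound on its length.

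A vector $z\ne Z$ can be accepted in stage $t$ only if $h(z-Z)$ is within $M2^{-tr}$ of $0$. This has probability at most $2M2^{-tr}$. Since $|C_t|\le\eta2^{t(r-1)}/(2M)$, the total error probability is at most $\sum_t\eta2^{-t}=\eta$. ∎

### B. Proof of Lemma 2

(a) Fix the seed and $X_{-m}$. The transcript is then determined by the bits that $m$ sends, and the possible strings of these bits form a prefix-free set. Hence
$$I(X_m;\Pi\mid X_{-m})\le db_m\ln2 .$$
Let $Y$ be the noisy component of $O_{m,u}$. It is independent of $\Pi$ given the inputs, so
$$I(X_m;\Pi\mid X_{-m})=I(X_m;\Pi\mid O_{m,u})+I(X_m;Y\mid X_{-m})-I(X_m;Y\mid X_{-m},\Pi).$$
By the conditional form of (1), the first term is at least $\frac d2\ln(u/\mu_m(u))$. Apply (2) to the conditional laws in the other two terms, and substitute $v=1/(1/c_m+t)$. Their difference equals
$$\frac d2\int_u^{c_m}\frac{v-\mu_m(v)}{v^2}\,dv .$$

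(b) The hypothesis implies $v_m\le c_m$. It also lets us write $X=U+V$, where $U$ and $V$ are independent Gaussians with covariances $\Sigma-\operatorname{diag}(v)$ and $\operatorname{diag}(v)$ in each coordinate. Both are independent of the seed.

Given $U$, the inputs are independent. For a fixed seed, the inputs that produce a given transcript form a product set, because each bit constrains only its sender's input. The inputs therefore remain independent given $(U,\Pi)$.

The collector's input, if it has one, is part of $U$. So $\hat S$ is a function of $(U,\Pi)$, and
$$\mathbb E\|\hat S-S\|^2\ge\operatorname{mmse}(S\mid U,\Pi)=\sum_m\operatorname{mmse}(X_m\mid U,X_{-m},\Pi).$$

It remains to show that the $m$-th term equals $d\mu_m(v_m)$. This is clear if $v_m=0$. Otherwise, put $\hat U_m=\mathbb E[X_m\mid O_{m,v_m}]$. Given $(U,X_{-m})$, the law of $X_m$ is $\mathcal N(U_m,v_mI)$. Given $O_{m,v_m}$, it is $\mathcal N(\hat U_m,v_mI)$.

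These descriptions show that the centered Gaussian triples $(X_m,X_{-m},U_m)$ and $(X_m,X_{-m},\hat U_m)$ have the same covariance, and hence the same law. In both cases, conditioning on $\Pi$ restricts the conditional Gaussian to those values of $X_m$ that produce $\Pi$ together with $X_{-m}$. The two estimation errors are therefore equal. ∎

### C. Proof of Lemma 3

(a) Fix the seed, and prescribe the words on all links between arcs. For an arc $I$, let $E_I$ be the set of its inputs for which it emits its prescribed outgoing words when fed its prescribed incoming words. This set depends only on $\partial I$.

By induction over the visits to the links, the prescribed words occur exactly when the inputs of every arc $I$ lie in $E_I$. The inputs are independent, and conditioning on this product event proves (a).

(b) Add the collector as an arc of its own. Its output is determined by its input and its boundary. Condition on its input and on all boundaries. By (a), the sums $S_I$ over the other arcs are then independent, each with its conditional law given $\partial I$. The least possible squared error is therefore $\sum_I\operatorname{mmse}(S_I\mid\partial I)$, and this is at most $DMd$. ∎
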